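\documentclass[a4paper]{article}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\renewenvironment{proof}{\noindent{\bfseries Proof:}}{\qed\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\G{\mathcal{G}}
\def\HS{\mathrm{HS}}
\def\op{\mathrm{op}}
\def\tx{\tilde{x}}

\begin{document}
\title{Sharp Worst-Case Ergodic Rates for Strongly Dissipative Diffusions with Lipschitz Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study diffusions in $\bR^n$ whose drift is strongly dissipative with constant $1$ and whose volatility is symmetric with eigenvalues in $[1,1+\delta]$. The Lipschitz constant $\ell$ of the volatility is prescribed, while that of the drift is unrestricted. For fixed $\delta$, and $\ell$ fixed in operator norm, we show that the worst exponential rate of convergence in total variation is $n^{-(\delta^2/8+o(1))n}$ as $n\to\infty$. For $\ell$ fixed in Hilbert--Schmidt norm, the worst rate tends to $1-\ell^2/2$ if $\ell^2<2$, is asymptotic to $\pi^2/(\delta^2n)$ if $\ell^2=2$, and is exponentially small if $\ell^2>2$. Our examples are smooth and autonomous. In the operator norm case they also determine the logarithmic asymptotics of the largest finite horizon adjoint process.
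\end{abstract}

\section{Introduction}

Probabilistic methods for ergodic control require the forward process to forget its initial value exponentially fast (see, e.g.\ \cite{DHT}, \cite{HL}). Cohen and Fedyashov \cite[Theorem 7]{CF} state such an estimate for a strongly dissipative drift and a bounded, uniformly elliptic, Lipschitz volatility. They impose no relation between the two coefficients, and they leave the rate unspecified. If the volatility is constant, or the state is scalar, the rate is at least the dissipativity constant. Here we ask what rate can be guaranteed in high dimension, for a given Lipschitz constant of the volatility.

Guaranteed rates come from coupling. Synchronous coupling applies when the dissipativity dominates the Lipschitz constant of the volatility (see \cite[Theorem 2.5]{Wang}; a condition of this kind is used for control in \cite{OTV}). Beyond that range one uses coupling by reflection \cite{LR}, \cite{CL} with a concave function of the distance. The closest earlier results are those of Chen and Wang \cite{CW}, Priola and Wang \cite{PW}, and Wang \cite[Theorem 2.6]{Wang}. For additive noise, Eberle \cite{Eberle} shows with a double well potential that the method can give the right order, and its dependence on the dimension is discussed in \cite[Section 3.3]{EGZ}. A double well is ruled out by strong dissipativity, however, and for nonconstant volatility Euclidean couplings are regarded as wasteful \cite[Remark 2]{Eberle}.

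We show that, in the worst case, a Euclidean coupling gives the correct leading constant in three regimes: below the threshold where synchronous coupling stops working, at that threshold, and (on the logarithmic scale) far above it. In particular, with dimension-free operator norm bounds on the volatility and its derivative, the relaxation time can be a power of $n!$, and we identify the power. We know of no earlier matching asymptotics for this class. The main work lies in the examples. State dependent noise is a classical source of bistability \cite{HoL}. To reach the sharp exponent, we let the drift keep a record of past volatility in a delay line, and let the volatility read that record on many time scales at once. The Lipschitz constant of this drift grows with $n$.

Section 2 fixes the assumptions and states the results. Section 3 contains the coupling bounds, and Section 4 the examples that match them. Section 5 treats the adjoint BSDE, and Section 6 lists what remains open.

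\section{Setup}

This section describes the class of forward processes and the quantity we want to compute.

\subsection{The forward dynamics}

We take the control in \cite{CF} to be deterministic and absorb it into the coefficients, so that
\begin{equation}
	dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t,\qquad X_t\in\bR^n,\quad n\geq2,
\label{SDE}
\end{equation}
is a Markov process. We denote its transition operators by $P(t',t)$, and write $P_t=P(0,t)$. The supremum norm is $\|\cdot\|_0$.

\begin{assumption}\label{A}
The coefficients are Borel, they are Lipschitz in $x$ uniformly in $t$, and $b(\cdot,0)$ is bounded. For given $\delta,\ell>0$ and all $t,x,\tx$:
\begin{enumerate}[(i)]
\item $\langle b(t,x)-b(t,\tx),x-\tx\rangle\leq-|x-\tx|^2$;
\item $\sigma(t,x)$ is symmetric and $I\leq\sigma(t,x)\leq(1+\delta)I$;
\item $\|\sigma(t,x)-\sigma(t,\tx)\|_{\HS}\leq\ell|x-\tx|$.
\end{enumerate}
\end{assumption}

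\begin{remark}
For a dissipativity constant $k$ and bounds $\underline\sigma I\leq\sigma\leq\overline\sigma I$, pass to the process $\sqrt k\,X_{t/k}/\underline\sigma$. The results below then apply with $\delta=\overline\sigma/\underline\sigma-1$ and with $\ell/\sqrt k$ in place of $\ell$, and all rates are multiplied by $k$.
\end{remark}

\subsection{The problem}

\begin{definition}
The rate $\rho(b,\sigma)$ is the supremum of those $\rho$ for which there is a constant $C$ such that
\begin{equation}
	|P(t',t)\psi(x)-P(t',t)\psi(\tx)|\leq C(1+|x|^2+|\tx|^2)e^{-\rho(t-t')}\|\psi\|_0
\label{erg}
\end{equation}
for all $t'\leq t$, all $x,\tx$ and all bounded continuous $\psi$. We write $\rho_n(\delta,\ell)$ for the infimum of $\rho(b,\sigma)$ under Assumption \ref{A}. We write $\rho_n^{\op}(\delta,\ell)$ for the same infimum with the operator norm in (iii).
\end{definition}

\noindent Inequality (\ref{erg}) is the estimate of \cite[Theorem 7]{CF}. As $C$ may depend on $n$, $b$ and $\sigma$, an upper bound for $\rho_n$ needs an example that mixes slowly at arbitrarily large times. Throughout the paper we set
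\[
	q:=\ell^2/2,\qquad N:=(n-1)\delta^2 .
\]
Our main result is the following.

\begin{theorem}\label{T1}
Fix $\delta>0$ and let $n\to\infty$.
\begin{enumerate}[(i)]
\item If $\ell_n\to\infty$ and $\log\ell_n=o(n)$, then
\[
	-\log\rho_n(\delta,\ell_n)\sim\frac{\delta^2}{4}\,n\log\ell_n .
\]
\item For every fixed $\ell>0$,
\[
	-\log\rho^{\op}_n(\delta,\ell)\sim\frac{\delta^2}{8}\,n\log n .
\]
\end{enumerate}
\end{theorem}

\noindent A fixed Hilbert--Schmidt constant leads to a phase transition.

\begin{theorem}\label{T2}
Fix $\delta,\ell>0$ and let $n\to\infty$.
\begin{enumerate}[(i)]
\item If $q<1$, then $\rho_n(\delta,\ell)\to1-q$.
\item If $q=1$, then $N\rho_n(\delta,\ell)\to\pi^2$.
\item If $q>1$, then every limit point of $-(8/N)\log\rho_n(\delta,\ell)$ lies in
\[
	\big[\max\{1-1/q,\ \log q-C_\delta\},\ \log q\big],\qquad C_\delta:=10+\log(16+8\delta^2).
\]
\end{enumerate}
\end{theorem}

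\noindent The ratio of the endpoints in (iii) tends to one both as $q\downarrow1$ and as $q\to\infty$. Finally, a rate independent of both $n$ and $\ell$ holds under a smallness condition of Cordes type, and this condition is necessary up to an absolute constant.

\begin{theorem}\label{T3}
If $N<4$, then $\rho_n(\delta,\ell)\geq1-N/4$ for every $\ell$. If $N\geq120^2$ and $n\geq12$, then $\rho_n(\delta,\ell)\leq e^{-n}$ for some $\ell$.
\end{theorem}

\begin{remark}
Symmetry plays no role in Theorem \ref{T1}. If $\sigma$ merely has singular values in $[1,1+\delta]$, then $(\sigma\sigma^\top)^{1/2}$ gives the same transition operators and has Lipschitz constant at most $(1+\delta)\ell$.
\end{remark}

\section{Coupling approach to the rate}

The goal of this section is to bound $\rho_n$ from below. The method is that of \cite{LR}, \cite{CL}, \cite{CW} and \cite{PW}. We give the details because the constants matter. Define
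\[
	\mu(r):=\min\Big\{qr,\frac{N}{2r}\Big\}-r,\qquad \G\phi:=2\phi''+\mu\phi' .
\]

\begin{lemma}\label{Lc}
Suppose Assumption \ref{A} holds. Let $\phi\in C^1[0,\infty)$ be piecewise $C^2$, increasing and concave, with $\phi(0)>0$. If $\G\phi\leq-\rho\phi$ for some $\rho>0$, then $\rho(b,\sigma)\geq\rho$.
\end{lemma}

\begin{proof}
For $x\neq\tx$, put $r=|x-\tx|$ and $e=(x-\tx)/r$. Let $\nu=\sigma^{-1}e/|\sigma^{-1}e|$ and $\tilde\nu=\tilde\sigma^{-1}e/|\tilde\sigma^{-1}e|$, where a tilde on a coefficient means evaluation at $\tx$. With an independent scalar Brownian motion $\beta$, solve
\[
\begin{split}
	dX&=b\,dt+\sigma(I-\nu\nu^\top)dW+\sigma\nu\,d\beta,\\
	d\tilde X&=\tilde b\,dt+\tilde\sigma(I-\tilde\nu\tilde\nu^\top)dW-\tilde\sigma\tilde\nu\,d\beta
\end{split}
\]
until the meeting time $T_c$, and let the two processes move together afterwards. The coefficients are locally Lipschitz off the diagonal. By L\'evy's characterisation, each component is a weak solution of (\ref{SDE}).

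Both $\sigma\nu$ and $\tilde\sigma\tilde\nu$ are multiples of $e$, with factors at least $1$. Hence the martingale part of $r_t=|X_t-\tilde X_t|$ has quadratic variation at least $4\,dt$. For the same reason, the noise of $X-\tilde X$ orthogonal to $e$ is $(I-ee^\top)(\sigma-\tilde\sigma)dW$. Since $\|\sigma-\tilde\sigma\|_{\op}\leq\delta$, we have
\[
	\|(I-ee^\top)(\sigma-\tilde\sigma)\|_{\HS}^2\leq\min\{\ell^2r^2,N\},
\]
so the drift of $r_t$ is at most $\mu(r_t)$. By concavity,
\begin{equation}
	d\phi(r_t)\leq\G\phi(r_t)dt+d(\text{local martingale}),\qquad t<T_c .
\label{super}
\end{equation}
Starting at time $t'$, we obtain $\bP(T_c>t)\leq e^{-\rho(t-t')}\phi(|x-\tx|)/\phi(0)$. As $\phi$ grows at most linearly, (\ref{erg}) follows.
\end{proof}

\begin{proposition}\label{Plow}
The following bounds hold.
\begin{enumerate}[(a)]
\item If $q\geq1$, then $\rho_n\geq\rho_0:=q^{-N/8}/\max\{2N,8\}$.
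\item If $q<1$, then $\rho_n\geq1-q$.
\item If $q=1$, then $\rho_n\geq(\pi^2-o(1))/N$ as $N\to\infty$.
\item If $N<4$, then $\rho_n\geq1-N/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Lemma \ref{Lc}. In (b)--(d), $\epsilon>0$ is small and is sent to zero last.

(a) We use a function of the type introduced in \cite{Eberle}. Put $\Psi(r)=\frac12\int_0^r\mu^+$. The two branches of $\mu$ meet at $\sqrt{N/(2q)}$, and $\mu<0$ exactly when $r>\sqrt{N/2}$. Integration gives $\Psi(\infty)=\frac N8\log q$. Let
\[
	\phi(0)=\sqrt N,\qquad\phi'(r)=e^{-\Psi(r)}\max\Big\{1-\frac r{2\sqrt N},\frac12\Big\}.
\]
For $r<\sqrt N$ we have $\G\phi\leq-e^{-\Psi}/\sqrt N$. For $r>\sqrt N$ we have $\mu\leq-r/2$, so $\G\phi\leq-e^{-\Psi}r/4$. In both cases
\begin{equation}
	\G\phi(r)\leq-\rho_0(\sqrt N+r)\leq-\rho_0\phi(r).
\label{strong}
\end{equation}

(b) For $\phi=r+\epsilon(2-e^{-r})$, the inequality $e^{-r}\geq1-r$ gives
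\[
	\G\phi\leq-2\epsilon-(1-q-2\epsilon)r\leq-(1-q-2\epsilon)\phi .
\]

(c) Let $r_1=(1+\epsilon)\sqrt{N/2}$ and $\omega=(\pi/2-2\epsilon)/r_1$. Take $\phi=\sin(\epsilon+\omega r)$ on $[0,r_1]$, continued along its tangent. Since $\mu\leq0$, we have $\G\phi\leq-2\omega^2\phi$ on $[0,r_1]$. Beyond $r_1$,
\[
	\mu\leq-(1-(1+\epsilon)^{-2})r,\qquad\phi'=\omega\sin\epsilon,\qquad\phi\leq2\omega r .
\]
Thus $\G\phi\leq-c_\epsilon\phi$ there, with $c_\epsilon>0$ independent of $N$. For large $N$ the rate is at least $2\omega^2=(\pi-4\epsilon)^2/((1+\epsilon)^2N)$.

(d) Fix $0<\gamma<1-N/4$ and take $\phi=(r+\epsilon)^\gamma$. Then
\[
	\frac{\G\phi}{\phi}\leq\gamma\,\frac{2(\gamma-1)+N/2+\epsilon\sqrt{qN}-r^2}{(r+\epsilon)^2}
	\leq-\gamma\,\frac{c+r^2}{(r+\epsilon)^2}\leq-\frac{\gamma}{1+\epsilon^2/c},
\]
with $c>0$ independent of small $\epsilon$. Hence $\rho_n\geq\gamma$ for every such $\gamma$.
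\end{proof}

\section{Slowly mixing forward processes}

We now construct the matching examples. All of them are smooth and autonomous, so they meet the conditions on $b$ and $\sigma$ in \cite{CF}. We fix two smooth nondecreasing functions with values in $[0,1]$:
\begin{itemize}
\item $\chi$ vanishes near $0$, equals $1$ on $[1,\infty)$, and satisfies $\chi'\leq2$ and $\chi(u)\geq u$ for $(1+\delta)^{-1}\leq u\leq1$;
\item $\Theta$ equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\Theta(0)=1/2$ and $\Theta'\leq\Theta'(0)=1$.
\end{itemize}
Write $x=(y,z)\in\bR^{p+1}\times\bR^m$, where $n=p+1+m$ and $p\geq2$. Put $R=|y|$ and $\hat y=y/R$. Let $\Pi_y$ be the orthogonal projection of $\bR^n$ onto the $p$-dimensional subspace $y^\perp\times\{0\}$.

\begin{lemma}\label{Lv}
Let $s(R,z)\in[1,1+\delta]$ be smooth and equal to $1$ for small $R$, and define
\begin{equation}
	\sigma=I+(s-1)\Pi_y .
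\label{vol}
\end{equation}
Then $\sigma$ is smooth and satisfies Assumption \ref{A}(ii). Its Lipschitz constant is at most $\sqrt p\,\|\nabla s\|_0$ in Hilbert--Schmidt norm, and at most $2\|\nabla s\|_0$ in operator norm.
\end{lemma}

\begin{proof}
Split a direction as $\xi=\xi_1+\xi_2$, with $\xi_2=\Pi_y\xi$. Then
\[
	\partial_\xi\sigma=(\partial_{\xi_1}s)\Pi_y-\frac{s-1}{R}\big(\xi_2\hat y^\top+\hat y\xi_2^\top\big).
\]
The two terms are Hilbert--Schmidt orthogonal, and $(s-1)/R\leq\|\nabla s\|_0$. Hence $\|\partial_\xi\sigma\|_{\HS}^2\leq\|\nabla s\|_0^2(p|\xi_1|^2+2|\xi_2|^2)$. Each term has operator norm at most $\|\nabla s\|_0|\xi|$.
\end{proof}

\noindent With this volatility, the martingale part of $R$ is a standard Brownian motion $\beta^0$. The function $s$ acts on $R$ only through the It\^o correction $ps^2/(2R)$. Near $y=0$, the component $y$ will always be an Ornstein--Uhlenbeck process of dimension at least three, so $R$ does not hit zero.

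\subsection{Illustration with a one-dimensional factor}

The simplest case, $m=0$, is already sharp at the threshold.

\begin{proposition}\label{Prad}
Fix $\delta$ and $\ell$. If $q=1$, then $\limsup_nN\rho_n\leq\pi^2$. If $q>1$, then $\liminf_n\big(-(8/N)\log\rho_n\big)\geq1-1/q$.
\end{proposition}

\begin{proof}
Let $p=n-1$, $\lambda=\ell/\sqrt p$ and $0<\epsilon<\delta/2$. Choose a smooth $\lambda$-Lipschitz $s(R)$ as in Lemma \ref{Lv}, with $s(R)=\lambda R$ on
\[
	J=[(1+\epsilon)/\lambda,\ (1+\delta-\epsilon)/\lambda].
\]
Let $\bar R$ be the midpoint of $J$, and set $b(y)=-y-(q-1)\bar R\,\chi(\lambda R)\hat y$. The last term is minus the gradient of a convex function, so Assumption \ref{A} holds.

The radius is a one-dimensional diffusion with unit volatility, and its drift on $J$ is $(q-1)(R-\bar R)$. It is reversible for a probability measure $\varpi$ with Gaussian tails, whose density on $J$ is proportional to $e^{(q-1)(R-\bar R)^2}$. Let $f$ be Lipschitz, odd about $\bar R$ on $J$, and constant on each side of $J$. By the spectral theorem and Jensen's inequality, the stationary covariance of $f(R_0)$ and $f(R_t)$ is at least
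\[
	\Var_\varpi(f)\exp\Big(-\frac{t\int f'^2d\varpi}{2\Var_\varpi(f)}\Big).
\]
On the other hand, (\ref{erg}) makes this covariance $O(e^{-\rho t})$. By symmetry $\Var_\varpi(f)\geq\int_Jf^2d\varpi$, and so
\[
	\rho(b,\sigma)\leq\frac{\int_Jf'^2d\varpi}{2\int_Jf^2d\varpi}.
\]
For $q=1$, the function $f=\sin(\pi(R-\bar R)/|J|)$ on $J$ gives the bound $\pi^2/(2|J|^2)$. For $q>1$ and $|J|\geq4$, take $f$ to be $R-\bar R$ truncated to $[-1,1]$. This gives the bound $e^{q-1}e^{-(q-1)(|J|/2-1)^2}$. Since $|J|^2=(\delta-2\epsilon)^2p/(2q)$, both claims follow as $\epsilon\downarrow0$.
\end{proof}

\begin{remark}
For $q=1$ the drift in this example is simply $-x$. The constant $\pi^2$ is a Neumann eigenvalue of an interval, as in the Payne--Weinberger inequality \cite{PaW}.
\end{remark}

\subsection{An order-preserving family}

The remaining examples need not be reversible, so we replace the variational argument by monotonicity. We use the following data:
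\begin{itemize}
\item numbers $K\geq1$ and $0<\eta\leq\delta$;
\item a smooth Lipschitz $h:\bR^m\to[0,1]$, nondecreasing in each coordinate;
\item a matrix $M$ with nonnegative off-diagonal entries and a vector $B\geq0$, such that
\begin{equation}
	\langle Mz+Bv,z\rangle\leq\tfrac12v^2-|z|^2,\qquad z\in\bR^m,\ v\in\bR .
\label{passive}
\end{equation}
\end{itemize}
Condition (\ref{passive}) is a dissipation inequality in the sense of Willems \cite{Willems}. Put $R_*=\sqrt{p/(2K+2)}$. Choose a smooth function $\varrho$, constant near $0$, with $0\leq\varrho'\leq1$ and $\varrho(R)=R$ for $R\geq R_*$. Define $\sigma$ by (\ref{vol}), and set
\begin{equation}
\begin{split}
	s(R,z)&=1+\eta\,\chi(R/R_*)h(z),\\
	v(R)&=\sqrt{2K}\,\big(\varrho(R)-(1+\eta/2)R_*\big),\\
	b(y,z)&=\big(-(K+1)y,\ Mz+Bv(|y|)\big).
\end{split}
\label{family}
\end{equation}

\begin{lemma}\label{Lf}
These coefficients satisfy Assumption \ref{A}(i) and (ii), and
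\begin{equation}
	p\|\nabla s\|_0^2\leq p\eta^2\|\nabla h\|_0^2+8\eta^2(K+1).
\label{lip}
\end{equation}
The pair $(R,z)$ solves the closed system
\begin{equation}
\begin{split}
	dR&=\Big(\frac{p\,s(R,z)^2}{2R}-(K+1)R\Big)dt+d\beta^0,\\
	dz&=(Mz+Bv(R))dt+d\beta,
\end{split}
\label{factor}
\end{equation}
where $(\beta^0,\beta)$ is a standard Brownian motion in $\bR^{1+m}$. Two solutions of (\ref{factor}) with the same noise and coordinatewise ordered initial values remain ordered.
\end{lemma}

\begin{proof}
Apply (\ref{passive}) to differences and use $|v(|y|)-v(|\tilde y|)|^2\leq2K|y-\tilde y|^2$. This gives (i). The bound (\ref{lip}) follows from $\chi'\leq2$, and (\ref{factor}) is It\^o's formula.

The last claim is Kamke's comparison principle (see \cite{Smith}). The noise is additive, so the difference of two solutions solves a linear ODE. Its matrix is an average of Jacobians of the drift in (\ref{factor}). These have nonnegative off-diagonal entries, so the ODE preserves the nonnegative orthant.
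\end{proof}

\noindent For an increasing function $\psi$ of $(R,z)$, the difference of its values along two ordered solutions is therefore nonnegative. We may bound its expectation from below by restricting to any event. As a first application, we show that the synchronous rate cannot be improved uniformly in $n$.

\begin{proposition}\label{Psub}
For fixed $\delta$ and $q<1$, we have $\limsup_n\rho_n\leq1-q$.
\end{proposition}

\begin{proof}
Fix $0<\lambda<\ell$ and $K\geq1$. Take
\[
	m=1,\qquad M=-1-\lambda^2/2,\qquad B=\lambda,\qquad h(z)=\Theta\Big(\frac{\lambda z}{\eta\sqrt p}\Big),
\]
with $\eta$ so small that $\lambda^2+8\eta^2(K+1)\leq\ell^2$. Then (\ref{passive}) holds, and so does Assumption \ref{A}, by Lemmas \ref{Lv} and \ref{Lf}.

The drift of (\ref{factor}) vanishes at $((1+\eta/2)R_*,0)$. Near this point, $\xi=(R,z)/\sqrt p$ solves $d\xi=F(\xi)dt+p^{-1/2}d(\beta^0,\beta)$, with $F$ independent of $p$. The Jacobian at the equilibrium is
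\[
	\begin{pmatrix}-(2K+2)&\lambda\sqrt{2K+2}\\ \lambda\sqrt{2K}&-1-\lambda^2/2\end{pmatrix}.
\]
Both eigenvalues are negative, because $\lambda^2<2$. The larger one, $-\kappa_K$, has a positive left eigenvector $e$, and $\kappa_K\to1-\lambda^2/2$ as $K\to\infty$.

Given $\epsilon>0$, choose a ball $U$ about the equilibrium on which $e^\top\nabla F\geq-(\kappa_K+\epsilon)e^\top$ coordinatewise. As long as two ordered solutions $\xi^+\geq\xi^-$ stay in $U$,
\[
	\langle e,\xi_t^+-\xi_t^-\rangle\geq \exp(-(\kappa_K+\epsilon)t)\,\langle e,\xi_0^+-\xi_0^-\rangle .
\]
Stability and Gr\"onwall's lemma provide a smaller ball $U'$ and constants $T\geq1$, $c>0$, all independent of $p$, with the following property. If $p^{-1/2}|(\beta^0,\beta)|\leq c$ on $[0,T]$, then every solution started in $U'$ stays in $U$ on $[0,T]$ and lies in $U'$ at time $T$. The probability $\pi_p$ of this event tends to one. By independence of increments, two solutions started in $U'$ both stay in $U$ up to time $t$ with probability at least $\pi_p^{1+t}$.

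Start from distinct ordered points of $U'$, and let $\psi$ be a bounded truncation of $\langle e,\xi\rangle$ which agrees with it on $U$. Comparison with (\ref{erg}) gives $\rho(b,\sigma)\leq\kappa_K+\epsilon-\log\pi_p$. Now let $p\to\infty$, then $\epsilon\downarrow0$, $K\to\infty$ and $\lambda\uparrow\ell$.
\end{proof}

\subsection{The delay line}

We first describe the construction \textit{heuristically}. When $h$ is stuck at $1$ or at $0$, the input $v(R)$ is close to $+a$ or $-a$, where $a\approx\delta\sqrt n/2$. We pass this signal along a line at unit speed, which is compatible with (\ref{passive}). The part of the record that has age $t$ carries noise of variance $t$. Reading it with weight $1/t$ gives a squared signal to noise ratio of $a^2\int dt/t$. Thus every time scale contributes equally, and the same signal serves them all. The Lipschitz bound cuts the integral off at $t\approx\ell^{-2}$, so a wrong reading has probability about $\exp(-a^2\log\ell)$. This is the exponent of Proposition \ref{Plow}(a).

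For the rigorous version we use an upwind discretisation on a geometric mesh. Given $m\geq2$ and $\theta\geq1+1/n$, put $Q=\theta^{m-1}$ and $t_0=0$. For $1\leq j\leq m$, set
\[
	t_j=\tfrac12\theta^{j-m},\qquad\Delta_j=t_j-t_{j-1},\qquad
	\alpha_j=\sqrt{\frac{1-2t_{j-1}}{\Delta_j}},\qquad\gamma_j=\sqrt{\frac{1-2t_j}{\Delta_j}} .
\]
Note that $\alpha_j^2=\gamma_j^2+2$. Define $M$ and $B$ by
\[
	(Mz+Bv)_j=\alpha_j(v_{j-1}-\alpha_jz_j),\qquad\text{where } v_0=v,\quad v_j=\gamma_jz_j .
\]
Finally, put
\[
	z_j^*=\sqrt{\Delta_j},\qquad w_j=\frac{\sqrt{\Delta_j}}{t_j},\qquad
	A=\sum_{j=1}^m\frac{\Delta_j}{t_j}=1+(m-1)\Big(1-\frac1\theta\Big).
\]

\begin{lemma}\label{Ld}
The pair $(M,B)$ satisfies (\ref{passive}). Moreover:
\begin{enumerate}[(i)]
\item $Mz^*+B=0$, $\langle w,z^*\rangle=A$, $|w|^2\leq4Q$ and $\|M\|_{\op}\leq4nQ$;
\item $\int_0^\infty e^{tM}e^{tM^\top}dt\leq\Lambda:=\mathrm{diag}(t_1,\dots,t_m)$, and $\langle w,\Lambda w\rangle=A$;
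\item $g(t):=\langle w,e^{tM}B\rangle$ is nonnegative, $\int_0^\infty g=A$ and $\int_0^\infty g^2\leq4Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
	z_j\alpha_j(v_{j-1}-\alpha_jz_j)\leq\tfrac12v_{j-1}^2-\tfrac12\alpha_j^2z_j^2=\tfrac12v_{j-1}^2-\tfrac12v_j^2-z_j^2,
\]
and summation gives (\ref{passive}).

(i) For $z=z^*$ and $v=1$, we have $v_{j-1}=\sqrt{1-2t_{j-1}}=\alpha_jz_j^*$. The identity for $\langle w,z^*\rangle$ is immediate. Next,
\[
	|w|^2\leq1/t_1+\int_{t_1}^\infty t^{-2}dt=4Q .
\]
The matrix $M$ is bidiagonal, and its entries are bounded in modulus by $1/\min_j\Delta_j\leq2nQ$.

(ii) Use $2\alpha_j\gamma_{j-1}\xi_j\xi_{j-1}\leq\alpha_j^2\xi_j^2+\gamma_{j-1}^2\xi_{j-1}^2$ to obtain
\[
	2\langle\xi,M\Lambda\xi\rangle+|\xi|^2\leq\sum_j\big(-2\alpha_j^2t_j+\alpha_j^2t_{j-1}+\gamma_j^2t_j+1\big)\xi_j^2=-2\sum_j\Delta_j\xi_j^2 .
\]
So $M\Lambda+\Lambda M^\top\leq-I$. Integrating the derivative of $e^{tM}\Lambda e^{tM^\top}$ gives the matrix inequality. The identity follows from the definitions.

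(iii) The entries of $e^{tM}$ are nonnegative, and $\int_0^\infty e^{tM}B\,dt=z^*$. Taking $v=\langle B,z\rangle$ in (\ref{passive}) gives $M+M^\top\leq-BB^\top$. As in (ii), it follows that $\int_0^\infty e^{tM}BB^\top e^{tM^\top}dt\leq I$. Hence $\int g^2\leq|w|^2$.
\end{proof}

\noindent We need two facts about a standard Brownian motion $W$ and continuous seminorms on its path space over $[0,T]$.
\begin{itemize}
\item \textit{Gaussian concentration} (see \cite[Theorem 7.1]{Ledoux}). Suppose a seminorm $F$ satisfies $F(f)\leq\Sigma\|\dot f\|_{L^2}$ on the Cameron--Martin space. Then, for $u\geq0$,
\[
	\bP(F(W)>\bE F(W)+u)\leq e^{-u^2/(2\Sigma^2)} .
\]
\item \textit{Gaussian correlation} (Royen \cite{Royen}). For finitely many seminorms $F_j$ and $c>0$,
\[
	\bP(F_j(W)\leq c\text{ for all }j)\geq\prod_j\bP(F_j(W)\leq c).
\]
\end{itemize}
Royen's theorem is stated for symmetric convex sets under a centred Gaussian measure in finite dimension. It extends to the form above because each set $\{F_j\leq c\}$ is a countable intersection of symmetric slabs.

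In (\ref{family}) we now take the above $M$ and $B$, together with
\[
	K=Q,\qquad\eta=\delta,\qquad h(z)=\Theta\Big(\frac{\langle w,z\rangle}a\Big),\qquad a:=\frac\delta2\sqrt{\frac{pQ}{Q+1}} .
\]
By (\ref{lip}) and Lemma \ref{Ld}(i),
\begin{equation}
	p\|\nabla s\|_0^2\leq16(2+\delta^2)Q .
\label{lipQ}
\end{equation}

\begin{proposition}\label{Pmain}
Suppose that $n\geq12$, that $a(A-1)\geq8A$, and that
\[
	\Phi:=\frac{(a(A-1)-8A)^2}{2(A+8)}\geq2 .
\]
Put $\tau=(nQ)^{-2}$. Then there are points $x_\pm$ with $|x_+-x_-|\leq\delta\sqrt n$ such that
\begin{equation}
	P_Th(x_+)-P_Th(x_-)\geq(1-e^{-\Phi})^{1+T/\tau}\qquad\text{for all }T\geq0 .
\label{slow}
\end{equation}
In particular, $\rho(b,\sigma)\leq2(nQ)^2e^{-\Phi}$.
\end{proposition}

\begin{proof}
Put $R_-=R_*$ and $R_+=(1+\delta)R_*$, so that $v(R_\pm)=\pm a$. Let $x_\pm=(R_\pm e_1,\pm az^*)$. Then $|x_+-x_-|^2=\delta^2R_*^2+2a^2\leq\delta^2n$.

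Let $(R^+,z^+)$ and $(R^-,z^-)$ solve (\ref{factor}) from $(R_\pm,\pm az^*)$ with the same noise, but with $h$ frozen at $1$ and at $0$ respectively.

\medskip\noindent\textbf{(Step 1):} We control both radii by one seminorm of the noise. The deviation $D=R^\pm-R_\pm$ satisfies
\[
	dD=\big(-(Q+1)D+\zeta\big)dt+d\beta^0,\qquad
	\zeta=(Q+1)R_*\Big(\frac{s^2}{u}-\frac{R_\pm}{R_*}\Big),\quad u=\frac{R^\pm}{R_*}.
\]
We claim that $\zeta D\leq0$. This is clear for $R^-$, where $s=1$, and for $R^+$ when $u\geq1$, where $s=1+\delta$. For $R^+$ and $u<1$, we need $s^2\geq(1+\delta)u$. If $u\leq(1+\delta)^{-1}$, this follows from $s\geq1$. Otherwise $s\geq1+\delta u\geq(1+\delta)u$, by the choice of $\chi$.

Variation of constants from the last zero of $D$ before $t$ now yields
\[
	|D_t|\leq U_t:=\sup_{0\leq t'\leq t}\Big|\int_{t'}^te^{-(Q+1)(t-u)}d\beta_u^0\Big| .
\]
We set $U_t=0$ for $t<0$.

\medskip\noindent\textbf{(Step 2):} We find an event on which the freezing has no effect. Put $Z_t=\int_0^te^{(t-u)M}d\beta_u$. Solving the linear equation for $z^\pm$ gives
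\[
	\langle w,z_t^\pm\rangle\mp aA=\langle w,Z_t\rangle+\int_0^tg(t-u)\big(v(R_u^\pm)\mp a\big)du .
\]
By Step 1, the modulus of the right hand side is at most
\[
	S_t:=|\langle w,Z_t\rangle|+\sqrt{2Q}\int_0^\infty g(u)U_{t-u}\,du .
\]
On the event $E_T=\{\sup_{t\leq T}S_t\leq a(A-1)\}$ we thus have $h(z_t^+)=1$ and $h(z_t^-)=0$ for $t\leq T$. By pathwise uniqueness, the frozen processes agree there with the true solutions of (\ref{factor}). The true solutions are ordered on the whole probability space, by Lemma \ref{Lf}. Hence
\begin{equation}
	P_Th(x_+)-P_Th(x_-)\geq\bP(E_T).
\label{event}
\end{equation}

\medskip\noindent\textbf{(Step 3):} We estimate $F_t:=\sup_{t\leq t'\leq t+\tau}S_{t'}$. Integration by parts shows that it is a continuous seminorm of the path $(\beta^0,\beta)$.

We begin with its mean. By Lemma \ref{Ld}(ii), the covariance of $Z_t$ is at most $\Lambda\leq I$. Using $dZ=MZ\,dt+d\beta$ and Doob's inequality, we find
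\[
	\bE\sup_{[t,t+\tau]}|\langle w,Z\rangle|\leq\sqrt A+\tau|M^\top w|+2|w|\sqrt\tau\leq\sqrt A+12/n .
\]
Doob's inequality in reversed time gives $\bE U_t\leq2/\sqrt{2Q}$. An integral ending at $t'\in[t,t+\tau]$ is a difference of two integrals ending at $t+\tau$, so
\[
	U_{t'}\leq2e^{(Q+1)\tau}U_{t+\tau}\leq3U_{t+\tau}.
\]
Since $\int g=A\geq1$, we conclude that $\bE F_t\leq\sqrt A+1+6A\leq8A$.

Next, replace the noise by a Cameron--Martin path $(f^0,f)$. Lemma \ref{Ld}(ii) gives $|\langle w,Z_{t'}\rangle|\leq\sqrt A\,\|\dot f\|_{L^2}$. Young's convolution inequality gives $\|U\|_{L^2}\leq\|\dot f^0\|_{L^2}/Q$. Together with $\|g\|_{L^2}\leq2\sqrt Q$, these show that
\[
	F_t(f^0,f)\leq\sqrt A\,\|\dot f\|_{L^2}+\sqrt8\,\|\dot f^0\|_{L^2}\leq\sqrt{A+8}\,\|(\dot f^0,\dot f)\|_{L^2}.
\]
By Gaussian concentration, $\bP(F_t>a(A-1))\leq e^{-\Phi}$ for every $t\geq0$.

\medskip\noindent\textbf{(Step 4):} We cover $[0,T]$ by at most $1+T/\tau$ intervals of length $\tau$. Gaussian correlation gives $\bP(E_T)\geq(1-e^{-\Phi})^{1+T/\tau}$, and (\ref{slow}) follows from (\ref{event}). Letting $T\to\infty$ in (\ref{erg}), we obtain
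\[
	\rho(b,\sigma)\leq-\tau^{-1}\log(1-e^{-\Phi})\leq2\tau^{-1}e^{-\Phi},
\]
as required.
\end{proof}

\subsection{Main results}

It remains to choose the parameters. Given $Q=Q_n\geq e$ with $\log Q=o(n)$, take
\[
	m=1+\big\lceil\sqrt{n\log Q}\,\big\rceil,\qquad\theta=Q^{1/(m-1)},\qquad p=n-1-m .
\]
For large $n$ we have $\theta\geq1+1/n$. Moreover $\theta\to1$, $p\sim n$ and $A-1\sim\log Q$. For fixed $\delta$ we have $a\to\infty$, so Proposition \ref{Pmain} applies, with
\begin{equation}
	\Phi\sim\frac N8\cdot\frac Q{Q+1}\cdot\frac{(\log Q)^2}{\log Q+9},\qquad-\log\rho(b,\sigma)\geq(1-o(1))\Phi .
\label{asy}
\end{equation}

\noindent\textbf{Proof: (Theorem \ref{T1}).} Proposition \ref{Plow}(a) gives the upper bound on $-\log\rho_n$ in (i). It also gives the upper bound in (ii), because $\rho_n^{\op}(\delta,\ell)\geq\rho_n(\delta,\ell\sqrt n)$.

For the lower bound in (i), take $Q=\ell_n^2/(16(2+\delta^2))$. Assumption \ref{A} holds by (\ref{lipQ}) and Lemma \ref{Lv}, and (\ref{asy}) gives $\Phi\sim(N/4)\log\ell_n$.

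For (ii), take $Q=n/\log n$. The Lipschitz constant of $\sigma$ in operator norm is then at most $8\sqrt{(2+\delta^2)Q/p}$, which tends to zero, and $\Phi\sim(N/8)\log n$. \qed

\medskip\noindent\textbf{Proof: (Theorem \ref{T2}).} Propositions \ref{Plow}, \ref{Prad} and \ref{Psub} give everything except the bound $\log q-C_\delta$ in (iii). Put $Q=q/(16+8\delta^2)$, so that this bound equals $\log Q-10$. If $Q<e$, it is weaker than $1-1/q$. Otherwise it follows from (\ref{lipQ}) and (\ref{asy}), since
\[
	\frac Q{Q+1}\cdot\frac{(\log Q)^2}{\log Q+9}\geq\log Q-9-\frac{\log Q}{Q+1}\geq\log Q-10 .
\]
This completes the proof. \qed

\medskip\noindent\textbf{Proof: (Theorem \ref{T3}).} The first claim is Proposition \ref{Plow}(d). For the second, take $m=\lfloor n/2\rfloor$ and $\theta=2$. Then $p\geq(n-1)/3$, $Q\geq32$, $A\geq n/4\geq3$ and $a\geq\sqrt N/4\geq30$. Hence $a(A-1)-8A\geq12A$ and $A+8\leq4A$, which give $\Phi\geq18A\geq4n$. As $2(nQ)^2\leq e^{2n}$, Proposition \ref{Pmain} yields the claim. \qed

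\section{Connection to the adjoint BSDE}

We return to the control problem. Let $b$ and $\sigma$ be smooth and autonomous, and let $L$ be a smooth running cost with $\|\nabla L\|_0\leq1$. The Hamiltonian is
\[
	H(x,Y,Z)=\langle b(x),Y\rangle+\Tr(\sigma(x)^\top Z)+L(x).
\]
In \cite{CF}, the ergodic adjoint is constructed as the limit, as $T\to\infty$, of the solutions to
\[
	Y_t^T=\int_t^T\nabla_xH(X_u,Y_u^T,Z_u^T)du-\int_t^TZ_u^TdW_u .
\]
Let $\Gamma_n$ be the supremum of $|Y_0^T|$ over all $T$, all initial points, all such $L$, and all such coefficients in the class defining $\rho_n^{\op}(\delta,\ell)$.

\begin{theorem}\label{T4}
For fixed $\delta,\ell>0$, we have $\log\Gamma_n\sim\frac{\delta^2}8n\log n$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Apply It\^o's formula to the pairing of $Y^T$ with the derivative of $X^x$ in its initial value. This gives the standard identity
\[
	Y_0^T=\nabla_x\int_0^TP_tL(x)dt .
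\]
For the upper bound, use the coupling of Lemma \ref{Lc} with $q=n\ell^2/2$, which is at least $1$ for large $n$. By (\ref{super}) and (\ref{strong}),
\[
	\rho_0\,\bE\int_0^{T_c}r_t\,dt\leq\phi(|x-\tx|)-\phi(0)\leq|x-\tx| .
\]
Since $|P_tL(x)-P_tL(\tx)|\leq\bE r_t$, we obtain $\Gamma_n\leq1/\rho_0$.

For the lower bound, take the example with $Q=n/\log n$ and the cost $L=h$. This cost is admissible for large $n$, because $\|\nabla h\|_0\leq2\sqrt Q/a\to0$. Integrating (\ref{slow}) gives
\[
	\int_0^\infty\big(P_tL(x_+)-P_tL(x_-)\big)dt\geq\tau e^{\Phi}/4 .
\]
The mean value theorem now yields $\Gamma_n\geq\tau e^\Phi/(4\delta\sqrt n)$, where $\Phi\sim(N/8)\log n$.
\end{proof}

\begin{remark}
The proof of \cite[Theorem 4]{CF} arrives at a bound for $Y^T$ in terms of the dissipativity constant and $\|\nabla L\|_0$ alone. Theorem \ref{T4} shows that no such bound holds in all dimensions. The change of measure used there needs the $Z$-dependent part of $\langle Y,\nabla_xH\rangle$ to be controlled by $|Z^\top Y|$. This is automatic for $n=1$, but can fail for vector-valued $Y$.
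\end{remark}

\section{Conclusion}

For strongly dissipative diffusions with a fixed ellipticity ratio, we have found the high-dimensional worst-case ergodic rate below and at the threshold $\ell^2=2$. We have also found its logarithmic asymptotics when $\ell$ tends to infinity subexponentially in $n$, and when $\ell$ is fixed in operator norm. In each case the coupling bound is attained.

Three questions are left open. The first is the exact exponent for fixed $q>1$ in Theorem \ref{T2}(iii). The second is the critical value of $N$ in Theorem \ref{T3}. The third concerns the drift. In the example for Theorem \ref{T1}(ii) it is not a gradient, and its Lipschitz constant grows polynomially in $n$. We do not know whether the constant $\delta^2/8$ persists for gradient drifts, or for drifts with a dimension-free Lipschitz constant.

\end{document}
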